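# SYSTEMS OF PARAMETRIC STRONG QUASI-EQUILIBRIUM PROBLEMS: A SHORT PROOF OF THE WELL-POSEDNESS CRITERION UNDER COMPLETENESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Chen–Liou criterion for systems of parametric strong quasi-equilibrium problems (SPSQEP). If the underlying set is complete and the data satisfy semicontinuity, closedness and compact-valuedness conditions weaker than theirs, the system is generalized Levitin-Polyak well-posed exactly when its approximating solution sets are nonempty and their Kuratowski measure of noncompactness tends to zero. The proof uses neither the Hausdorff metric, nor closedness of these sets, nor Kuratowski's intersection theorem, and the parameters may range over any metric space. Completeness is used tacitly in the original proof. We show that the criterion is false without it, and give the form that holds on incomplete sets.

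2020 *Mathematics Subject Classification*: 49J40, 49K40, 90C33.

*Key words and phrases*: Strong quasi-equilibrium problem, Generalized Levitin-Polyak well-posedness, Kuratowski measure of noncompactness.

## 1. INTRODUCTION

Well-posedness asks whether points that nearly solve a problem must approach true solutions. For minimization problems, the notion goes back to Tykhonov [1] and to Levitin and Polyak [2], who allowed small violations of the constraints. Furi and Vignoli [3] treated problems with many solutions by means of the measure of noncompactness of Kuratowski [4]. Criteria of their type have since been obtained for many variational and equilibrium problems. Chen and Liou [5] introduced the system (SPSQEP), and their central well-posedness result [5, Theorem 4.5] is such a criterion.

Their proof has several stages. They argue that the approximating solution sets are closed and that their intersection is the solution set. Kuratowski's intersection theorem then gives compactness of the solution set and convergence in the Hausdorff metric, from which well-posedness is recovered. The converse uses an inequality between the Hausdorff metric and the measure of noncompactness. The same scheme appears in the later work of Dey, Gibali and Reich [6, Theorem 7] and of Dey and Reich [7, Theorem 7] on split problems. In [5] and [6], the closedness step uses a finite dimensional parameter space.

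The aim of this paper is to replace that scheme by two observations. First, the limit of an approximating sequence is a solution. Second, the condition on the measure of noncompactness says precisely that approximating sequences are totally bounded. This proves the criterion on complete sets, under weaker assumptions on the data and for any metric space of parameters (Theorem 4.2). It also avoids a gap: under the hypotheses of [5], the approximating solution sets need not be closed, even in a Hilbert space (Example 4.5).

The statement printed in [5] omits completeness, although the intersection theorem used in its proof requires it. The omission makes the statement false on every incomplete set (Example 4.4). Thus we prove it on exactly those sets where it is valid for all admissible data, and we identify the extra condition needed on the others. The separate existence theorem of [5] is not used, and is false as stated (Remark 4.6).

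The ingredients are classical. Discarding finitely many terms of a sequence is the device behind the usual proof of Kuratowski's theorem (see [4, 8]), and the underlying principle belongs to the theory of compactoid filters [9]. Our separated sequence comes from the textbook proof that sequentially compact metric spaces are totally bounded. A direct passage to the limit along approximating sequences is used for the diameter criterion in [6, Theorem 5] and [7, Theorem 6]. Our contribution is to show that these steps alone give the criterion for (SPSQEP).

## 2. PRELIMINARIES

Let $I$ be an index set and $(\Lambda,\rho)$ a metric space. For $i\in I$, let $H_i$ be a nonempty convex subset of a normed space $X_i$, let $K_i$ be a nonempty convex subset of a Hausdorff topological vector space, and let $Z_i$ be a topological vector space. Put $H=\prod_i H_i$ and $K=\prod_i K_i$. The set $K$ has the product topology. The set $H$ carries a metric $d$ for which the coordinate maps are continuous; in [5] it is the norm distance. We write $d_i(u,A)=\inf_{a\in A}\|u-a\|$ in $X_i$.

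The data are mappings with nonempty values
$$\Gamma_i:H\times\Lambda\to2^{H_i},\qquad T_i:H\times\Lambda\to2^{K_i},\qquad C_i:H\to2^{Z_i},$$
$$F_i:H\times K\times H_i\to2^{Z_i},\qquad \Psi_i:H\times H_i\to2^{Z_i},$$
and mappings $e_i:H\to Z_i$. Each $C_i(x)$ is a closed convex cone containing $e_i(x)$.

For $p\in\Lambda$, the problem (SPSQEP) asks for $x\in H$ for which some $y\in K$ satisfies, for all $i\in I$, the conditions $x_i\in\Gamma_i(x,p)$, $y_i\in T_i(x,p)$ and
$$F_i(x,y,\omega)+\Psi_i(x,\omega)\subseteq C_i(x),\qquad\forall\omega\in\Gamma_i(x,p).$$
Its solution set is $S(p)$.

**Definition 2.1.** A set-valued mapping $\psi$ is *upper semicontinuous* (u.s.c.) if $\{v:\psi(v)\subseteq V\}$ is open for every open $V$. It is *lower semicontinuous* (l.s.c.) if $\{v:\psi(v)\cap V\ne\emptyset\}$ is open for every open $V$. It is *closed* if its graph is closed.

**Definition 2.2.** ([4]). The *Kuratowski measure of noncompactness* $\mathscr M(A)\in[0,\infty]$ of $A\subseteq H$ is the infimum of those $r>0$ for which finitely many sets of diameter less than $r$ cover $A$.

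We say that **condition (A)** holds if, for each $i\in I$:

- (A1) $\Gamma_i$ is l.s.c. and closed;
- (A2) $T_i$ is u.s.c. with compact values;
- (A3) $F_i$ and $\Psi_i$ are l.s.c., and $e_i$ is continuous;
- (A4) $C_i$ is closed.

**Remark 2.3.** The hypotheses of [5, Theorem 4.5] imply (A). They include (A1)–(A3), and they require $C_i$ to be u.s.c., which gives (A4). Indeed, if $z\notin C_i(x)$, regularity of $Z_i$ provides disjoint open sets $U\ni z$ and $V\supseteq C_i(x)$, and then $C_i(x')$ misses $U$ for all $x'$ near $x$. We do not need the further hypotheses of [5] that $\Lambda$ is finite dimensional, that $F_i$ and $\Psi_i$ are u.s.c., and that $C_i(x)$ is proper and pointed with $e_i(x)$ in its interior.

## 3. APPROXIMATING SOLUTIONS TO (SPSQEP)

For $q\in\Lambda$ and $\epsilon>0$, let $P(q,\epsilon)$ consist of those $x\in H$ for which some $y\in K$ satisfies, for all $i\in I$, the conditions $d_i(x_i,\Gamma_i(x,q))\le\epsilon$, $y_i\in T_i(x,q)$ and
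$$F_i(x,y,\omega)+\Psi_i(x,\omega)+\epsilon e_i(x)\subseteq C_i(x),\qquad\forall\omega\in\Gamma_i(x,q).\tag{3.1}$$
The *approximating solution sets* of [5] are
$$\Omega_p(\delta,\epsilon)=\bigcup_{\rho(q,p)\le\delta}P(q,\epsilon),\qquad\delta,\epsilon>0.$$
Since $C_i(x)$ is a convex cone containing $e_i(x)$, these sets contain $S(p)$ and increase with $\delta$ and $\epsilon$. It therefore suffices to test limits as $(\delta,\epsilon)\to(0,0)$ on the sets $\Omega_p(t):=\Omega_p(t,t)$.

**Definition 3.1.** ([5]). A sequence $\{x^n\}$ is *approximating at $p$* if $x^n\in P(p^n,\epsilon_n)$ for some $p^n\to p$ and some positive $\epsilon_n\to0$.

Equivalently, $x^n\in\Omega_p(t_n)$ for some positive $t_n\to0$: take $t_n=\max\{\epsilon_n,\rho(p^n,p)\}$ in one direction and $\epsilon_n=t_n$ in the other. Subsequences of approximating sequences are approximating.

Condition (A) enters only through the next lemma.

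**Lemma 3.2.** *Assume* (A). *If a sequence approximating at $p$ converges to $x\in H$, then $x\in S(p)$.*

*Proof.* Let $x^n\in P(p^n,\epsilon_n)$ be the sequence, with associated points $y^n\in K$. For each $i$, choose $u_i^n\in\Gamma_i(x^n,p^n)$ with $\|u_i^n-x_i^n\|<2\epsilon_n$. Then $u_i^n\to x_i$, so $x_i\in\Gamma_i(x,p)$ because $\Gamma_i$ is closed.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and let "almost all $n$" mean all $n$ in some member of $\mathcal U$. For each $i$, the sequence $y_i^n$ converges along $\mathcal U$ to some $y_i\in T_i(x,p)$. Otherwise, every point of $T_i(x,p)$ has an open neighborhood that omits $y_i^n$ for almost all $n$. Finitely many of these cover $T_i(x,p)$, and their union still omits $y_i^n$ for almost all $n$. But by upper semicontinuity this union contains $y_i^n$ for all large $n$, a contradiction. Hence $y^n\to y:=(y_i)_{i\in I}$ along $\mathcal U$.

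Now fix $i$, $\omega\in\Gamma_i(x,p)$, $f\in F_i(x,y,\omega)$ and $g\in\Psi_i(x,\omega)$. As $\Gamma_i$ is l.s.c., there are $\omega^n\in\Gamma_i(x^n,p^n)$ with $\omega^n\to\omega$. Given a neighborhood $W$ of $f+g$, choose open sets $U\ni f$, $V\ni g$ and $O\ni0$ with $U+V+O\subseteq W$. By (A3), for almost all $n$,
$$F_i(x^n,y^n,\omega^n)\cap U\ne\emptyset,\qquad\Psi_i(x^n,\omega^n)\cap V\ne\emptyset,\qquad\epsilon_ne_i(x^n)\in O.$$
For these $n$, (3.1) shows that $C_i(x^n)$ meets $W$. Thus $(x,f+g)$ lies in the closure of the graph of $C_i$, and $f+g\in C_i(x)$ by (A4). Therefore $x\in S(p)$. ∎

The ultrafilter serves only to handle arbitrary $I$ and nonmetrizable $K_i$. When $K$ is metrizable, a subsequence suffices.

## 4. LEVITIN-POLYAK WELL-POSEDNESS FOR (SPSQEP)

**Definition 4.1.** ([5]). (i) (SPSQEP) is *L-P well-posed* if, for every $p\in\Lambda$, the set $S(p)$ is a single point and every sequence approximating at $p$ converges to it.

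(ii) (SPSQEP) is *generalized L-P well-posed* if, for every $p\in\Lambda$, the set $S(p)$ is nonempty and every sequence approximating at $p$ has a subsequence converging to a point of $S(p)$.

We now prove the main result.

**Theorem 4.2.** *Assume* (A).

(i) *If $H$ is complete, then* (SPSQEP) *is generalized L-P well-posed if and only if, for every $p\in\Lambda$,*
$$\Omega_p(\delta,\epsilon)\ne\emptyset\quad\forall\delta,\epsilon>0,\qquad\text{and}\qquad\lim_{(\delta,\epsilon)\to(0,0)}\mathscr M(\Omega_p(\delta,\epsilon))=0.\tag{4.1}$$

(ii) *For arbitrary $H$,* (SPSQEP) *is generalized L-P well-posed if and only if, for every $p\in\Lambda$, condition* (4.1) *holds and every Cauchy sequence approximating at $p$ converges in $H$.*

*Proof.* Part (i) is a special case of (ii), which we prove. Fix $p$.

*Necessity.* Each $\Omega_p(t)$ contains the nonempty set $S(p)$. A Cauchy approximating sequence has a convergent subsequence, so it converges. Suppose that the limit condition in (4.1) fails. By monotonicity, there is $r>0$ with $\mathscr M(\Omega_p(t))>2r$ for all $t>0$. Then no $\Omega_p(t)$ is covered by finitely many closed balls of radius $r$, and we can choose successively
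$$x^n\in\Omega_p(1/n)\quad\text{with}\quad d(x^n,x^k)>r\quad\text{for all }k<n.$$
This approximating sequence has no convergent subsequence, a contradiction.

*Sufficiency.* Let $\{x^n\}$ be approximating at $p$. Given $r>0$, choose $t$ with $\mathscr M(\Omega_p(t))<r$. All but finitely many terms lie in $\Omega_p(t)$, so finitely many sets of diameter less than $r$ cover the whole sequence. The sequence is thus totally bounded and has a Cauchy subsequence. This subsequence converges by assumption, and its limit lies in $S(p)$ by Lemma 3.2. Finally, an approximating sequence exists because each $\Omega_p(1/n)$ is nonempty, so $S(p)\ne\emptyset$. ∎

By Remark 2.3, part (i) contains [5, Theorem 4.5] for complete $H$. This covers, for example, finitely many closed convex sets $H_i$ in Banach spaces. The diameter criterion [5, Theorem 4.4] follows once (A) and completeness are added to its statement.

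**Corollary 4.3.** *Assume* (A), *and let $H$ be complete. Then* (SPSQEP) *is L-P well-posed if and only if, for every $p\in\Lambda$, all the sets $\Omega_p(\delta,\epsilon)$ are nonempty and $\operatorname{diam}\Omega_p(\delta,\epsilon)\to0$ as $(\delta,\epsilon)\to(0,0)$.*

*Proof.* Suppose that the problem is L-P well-posed, with $S(p)=\{\bar x\}$. Then $\bar x\in\Omega_p(t)$ for all $t$. If the diameters do not tend to zero, there are $r>0$ and $x^n\in\Omega_p(1/n)$ with $d(x^n,\bar x)>r$ for all $n$, which is impossible.

Conversely, $\mathscr M\le\operatorname{diam}$, so Theorem 4.2 gives a point $\bar x\in S(p)$. It is unique because $S(p)\subseteq\Omega_p(t)$ for all $t$. If $x^n\in\Omega_p(t_n)$ and $t_n\to0$, then $d(x^n,\bar x)\le\operatorname{diam}\Omega_p(t_n)\to0$. ∎

In the examples below, $\Lambda=\mathbb R$, $Z_i=\mathbb R$, $C_i\equiv[0,\infty)$, $e_i\equiv1$, $K_i=[0,1]$, $T_i\equiv K_i$ and $F_i\equiv\{0\}$. We drop the index when $I$ is a singleton. The first example shows that completeness cannot be removed for any $H$.

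**Example 4.4.** Let $H$ be incomplete, and take a point $a\notin H$ in its completion. For instance, $H=(0,1]$ and $a=0$. Put $\Gamma_i\equiv H_i$ and $\Psi_i(x,\omega)=\{-d(x,a)\}$. All the hypotheses printed in [5, Theorem 4.5] hold, and
$$\Omega_p(\delta,\epsilon)=\{x\in H:d(x,a)\le\epsilon\}.$$
This set is nonempty and has diameter at most $2\epsilon$, so (4.1) holds. Yet $S(p)=\emptyset$. The same data contradict the printed form of [5, Theorem 4.4].

The next example shows that the closedness assertion [5, Theorem 3.3(i)], on which the original proof rests, can fail for every $\epsilon>0$ even when $H$ is complete.

**Example 4.5.** Let $I$ be a singleton, $H=L^2(\mathbb R)$ and $\Psi\equiv\{0\}$. Fix a one-dimensional subspace $L$ of $H$. For $x\notin L$, let $\gamma(x)$ be the indicator function of $[s,s+1]$, where $s=1/d(x,L)$. Then $\gamma$ is continuous off $L$, $\|\gamma(x)\|=1$, and $\gamma(x)\to0$ weakly as $d(x,L)\to0$. Define
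$$\Gamma(x,p)=\begin{cases}\{0\},&x\in L,\\ \{0,\ x+\tfrac12\|x\|\gamma(x)\},&x\notin L.\end{cases}$$

Every point of the graph lies on a continuous local selection, so $\Gamma$ is l.s.c. To see that $\Gamma$ is closed, let $x^n\to x$ and $z^n\to z$ with $z^n\in\Gamma(x^n,p^n)$. We may assume $z\ne0$. Then, for large $n$, we have $x^n\notin L$ and $z^n-x^n=\frac12\|x^n\|\gamma(x^n)$. If $x\in L$, weak convergence gives $z=x$, and taking norms gives $x=0$, a contradiction. Hence $x\notin L$, and $z\in\Gamma(x,p)$ by continuity of $\gamma$.

All the hypotheses of [5, Theorem 3.3] therefore hold. However,
$$\Omega_p(\delta,\epsilon)=\{x\in L:\|x\|\le\epsilon\}\cup\{x\notin L:\|x\|\le2\epsilon\}$$
is not closed, since its closure contains the points of $L$ of norm $3\epsilon/2$. Corollary 4.3 nevertheless applies and shows that the problem is L-P well-posed.

**Remark 4.6.** The existence theorem [5, Theorem 3.1] cannot be used to verify the nonemptiness in (4.1). Let $I$ be a singleton, $H=[0,1]$, $\Gamma\equiv H$ and $\Psi(x,\omega)=\{-(x-\omega)^2\}$. The fibers of $\Gamma$ and $T$ are open. The mapping $\Psi$ is continuous and concave in $\omega$, and concavity is what the "above $-C(x)$-convexity" of [5] means here. The coercivity condition of that theorem is vacuous because $H$ and $K$ are compact. So its hypotheses hold, and it asserts that (3.1) is solvable for every $\epsilon\ge0$. But (3.1) requires $(x-\omega)^2\le\epsilon$ for all $\omega\in[0,1]$, which is impossible when $\epsilon<1/4$.
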